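# On the Generalized Average Distance Classifier with Blocks of Growing Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Sarkar and Dutta (2020) proved that their generalized scale adjusted average distance (gSAVG) classifier is perfect in the high dimension, low sample size regime. They assumed that the variables form blocks of bounded size whose average energy distance stays away from zero. We extend this theorem to blocks that grow with the dimension $D$, under a weaker separation condition of Wasserstein type. For every admissible transformation $\gamma$, we find a necessary and sufficient condition on the size $k$ of independent blocks. It is $k=o(\sqrt{\log D})$ for $\gamma(t)=1-e^{-t}$, and $k=o(\log D)$ for $\gamma(t)=\sqrt t/2$ and $\gamma(t)=\log(1+t)$. No classifier can go beyond $o(\log D)$, even with polynomially many observations. We also obtain the minimax separation rate, uniformly in $k$, and attain it with gSAVG and an explicit $\gamma$.

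## 1 INTRODUCTION

Suppose that $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ are independent samples from unknown distributions $F_1$ and $F_2$ on $\mathbb R^D$, with $n_1,n_2\ge2$ and $n=n_1+n_2$. We have to decide which distribution generated a further independent observation $\mathbf Z$. In the high dimension, low sample size (HDLSS) regime, $n$ is fixed, $D\to\infty$, and the distributions may change with $D$. The misclassification probability is the average of the two class-wise error probabilities, computed over $\mathbf Z$ and the training sample. A classifier is *perfect* if this probability tends to zero.

Hall et al. (2005) showed that in this regime a difference in scale can hide a difference in location from classifiers based on Euclidean distances. Chan and Hall (2009) corrected the average distance classifier for scale. To detect other differences, Roy et al. (2020) split a vector $\mathbf U$ into given blocks $\mathbf U_1,\dots,\mathbf U_B$ of sizes $D_1,\dots,D_B$. In terms of the scaled blocks $\mathbf U^b=D_b^{-1/2}\mathbf U_b$, their dissimilarity is
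$$h(\mathbf U,\mathbf V)=B^{-1}\sum_{b=1}^B\gamma(\|\mathbf U^b-\mathbf V^b\|^2).$$
Here $\gamma$ belongs to the class $\Gamma$ of continuous functions on $[0,\infty)$ with $\gamma(0)=0$ and a non-constant completely monotone derivative on $(0,\infty)$. The gSAVG classifier chooses $F_1$ if $T=T_2-T_1>0$ and $F_2$ otherwise, where
$$T_1=\frac1{n_1}\sum_ih(\mathbf Z,\mathbf X_i)-\frac1{2n_1(n_1-1)}\sum_{i\ne l}h(\mathbf X_i,\mathbf X_l),$$
and $T_2$ is defined likewise from the second sample.

Let $F_j^b$ be the law of the scaled block $\mathbf U^b$ when $\mathbf U\sim F_j$. The energy distance and its average over the blocks are
$$\mathcal E_\gamma(P,Q)=-\iint\gamma(\|x-y\|^2)\,d(P-Q)(x)\,d(P-Q)(y),\qquad \psi=B^{-1}\sum_b\mathcal E_\gamma(F_1^b,F_2^b).$$
For independent $\mathbf U\sim F_j$ and $\mathbf V\sim F_{j'}$, put $H_b=\gamma(\|\mathbf U^b-\mathbf V^b\|^2)$. Theorem 2.3 of Roy et al. (2020) states that gSAVG is perfect if the block sizes are bounded and, for all $j,j'$,

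- (A1) $E H_b^2\le C_1<\infty$ for all $b$;
- (A2) $\sum_{b<b'}\mathrm{Corr}(H_b,H_{b'})=o(B^2)$;
- (A3) $\liminf\psi>0$.

Roy et al. (2022a) extended this to several classes and to nearest neighbor rules. They kept the blocks bounded, and remarked that distances may concentrate inside blocks that grow. Later classifiers of this family draw on single variables or pairs (Roy et al., 2022b; Ray Choudhury et al., 2023; Ghosh et al., 2024, 2026). The obstacle to large blocks is (A3), which can fail even when the block distributions are far apart.

**Example 1.** Let $k\to\infty$ through even values, and let $D=kB$. The binary entropy of $0.1$ is less than $0.47$. So the Gilbert–Varshamov bound gives, for large $k$, a binary linear code of length $k$, dimension $k/2$ and minimum distance greater than $k/10$. Let $\mathcal C$ be its dual. Under $F_1$ the $B$ blocks are independent and uniform on $\mathcal C$. Under $F_2$ all $D$ variables are independent fair bits.

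Any set of at most $k/10$ variables has the same law in the two populations. On any larger set, the scaled squared distance between independent observations has mean $1/2$ and variance at most $10/(4k)$, whatever their classes. Hence (A3) fails for every fixed $\gamma\in\Gamma$ and every partition of the variables. Yet at most $2^{0.97k}$ binary vectors lie within Hamming distance $k/10$ of $\mathcal C$. The Wasserstein distance $W_1(F_1^b,F_2^b)$ therefore exceeds $0.3$ for large $k$.

In this article, we determine how large the blocks may be when the separation is of this kind. Section 2 proves an extension of the theorem of Roy et al. (2020), and shows that its condition on the block size is sharp for every $\gamma\in\Gamma$. In particular, gSAVG with $\gamma(t)=\sqrt t/2$ is perfect in Example 1 whenever $k=o(\log D)$. Section 3 gives matching upper and lower bounds over all classifiers. To our knowledge, these thresholds and rates are new. Section 4 contains some remarks, and the proofs are collected in the supplementary material at the end.

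## 2 THE gSAVG CLASSIFIER WITH GROWING BLOCKS

We first need a measure of separation that does not involve $\gamma$. For $R\ge1$ and distributions $P,Q$ on $\mathbb R^k$, define
$$\beta_R(P,Q)=\sup_f\int f\,d(P-Q),\qquad \Delta_R=B^{-1}\sum_b\beta_R(F_1^b,F_2^b).$$
The supremum is over 1-Lipschitz functions that vanish outside some ball of radius $R$. Such functions satisfy $|f|\le R$, so $\beta_R\le 2R$.

For distributions on the unit ball, $\beta_2=W_1$. Indeed, a 1-Lipschitz $f$ with $f(0)=0$ can be truncated at $\pm(2-\|x\|)_+$ without changing it on that ball. Thus $\Delta_2$ is the average Wasserstein distance between the scaled blocks when all variables lie in $[-1,1]$.

Next, we measure the dependence among the blocks. For independent $\mathbf U,\mathbf V\sim F_j$, let
$$\bar h_j=h(\mathbf U,\mathbf V)-E[h(\mathbf U,\mathbf V)\mid\mathbf U]-E[h(\mathbf U,\mathbf V)\mid\mathbf V]+Eh(\mathbf U,\mathbf V),\qquad v=\max_jE\bar h_j^2.$$
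The quantity $E\bar h_j^2$ is the generalized distance covariance (Lyons, 2013) averaged over all pairs of blocks.

Finally, every $\gamma\in\Gamma$ has the form
$$\gamma(t)=\alpha t+\int_0^\infty(1-e^{-st})\,\nu(ds),$$
with $\alpha\ge0$ and a non-zero measure $\nu$ such that $\int\min(1,s)\,\nu(ds)<\infty$ (Schilling et al., 2012, Theorem 3.2). For integers $k\ge1$ and real $A\ge1$, define
$$L_\gamma(k,A)=A^{-k}\int_0^\infty(k/s)^{k/2}e^{-Ak^2/s}\,\nu(ds).$$
With $y=k/s$, the integrand is at most $(y^{1/2}e^{-y})^k\le\min(1,1/y)\le\min(1,s)$. Hence
$$0<L_\gamma(k,A)\le A^{-k}\int\min(1,s)\,\nu(ds).\tag{1}$$

### 2.1 Perfect Classification in the HDLSS Regime

Our assumptions are the following.

- (B1) $EH_b<\infty$ for all $b,j,j'$.
- (B2) $\sqrt v\,/\min_bL_\gamma(D_b,A)\to0$ for every $A\ge1$.
- (B3) $\liminf\Delta_R>0$ for some $R\ge1$.

No uniform bound is required in (B1). For bounded blocks, (B2) says only that $v\to0$.

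The first lemma bounds the error. Part (a) is the usual variance calculation for bias-corrected distance classifiers (see Aoshima and Yata, 2014), carried out in a Hilbert space. A correlation involving a constant variable is read as zero.

**Lemma 2.1.** *Let $\gamma\in\Gamma$.*

*(a) If (B1) holds and $\psi>0$, then each class-wise error probability of gSAVG is at most $7\sqrt v/\psi$.*

*(b) If (A1) holds, then $v\le C_1B^{-2}\{B+2\max_j\sum_{b<b'}\mathrm{Corr}(H_b,H_{b'})\}$, where the correlations are computed with $j'=j$. In particular, $v\le C_1/B$ for pairwise independent blocks.*

The second lemma shows that (B3) is weaker than (A3). By Example 1, it is strictly weaker.

**Lemma 2.2.** *For any block sizes, (A1) and (A3) imply (B3).*

The main step is to find how small the energy distance can be when $\beta_R$ is not small. The answer is $L_\gamma$, in every dimension.

**Lemma 2.3.** *(a) For $R\ge1$ and $0<\delta\le1$, there is $A=A(\delta,R)\ge1$ such that*
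$$\beta_R(P,Q)\ge\delta\quad\Longrightarrow\quad\mathcal E_\gamma(P,Q)\ge L_\gamma(k,A).$$
*This holds for all $k$, all $\gamma\in\Gamma$, and all $P,Q$ on $\mathbb R^k$ for which the expectations defining $\mathcal E_\gamma$ are finite.*

*(b) For $A\ge1$, there are $\delta>0$, $R\ge1$ and $C<\infty$, depending only on $A$, with the following property. For every $k$ there are $P,Q$ on $\mathbb R^k$ such that*
$$\int\|x\|^6\,d(P+Q)\le C,\qquad\beta_R(P,Q)\ge\delta,\qquad\mathcal E_\gamma(P,Q)\le L_\gamma(k,A)\ \text{ for all }\gamma\in\Gamma.$$

Vayer and Gribonval (2023) and Modeste and Dombry (2024) bounded Wasserstein distances by kernel distances using smoothing and Fourier analysis. Part (a) follows that approach, with control of the dependence on $k$. Part (b) shows that this dependence is correct. It uses two cosets of a lattice, which Poisson summation shows to be alike at low frequencies. That device is familiar from Banaszczyk (1993).

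We can now state the main result.

**Theorem 2.4.** *Let $\gamma\in\Gamma$, and let the block sizes be arbitrary. Under (B1)–(B3), both class-wise error probabilities of gSAVG tend to zero as $D\to\infty$, uniformly in $n_1,n_2\ge2$.*

Suppose that the blocks are bounded and (A1)–(A3) hold. Then (B1) is immediate, (B2) follows from Lemma 2.1(b) and (1), and (B3) follows from Lemma 2.2. So Theorem 2.4 contains the theorem of Roy et al. (2020).

### 2.2 The Largest Admissible Block Size

For independent blocks, the restriction that (B2) places on the block size cannot be relaxed for any $\gamma$.

**Theorem 2.5.** *Fix $\gamma\in\Gamma$ and $n_1,n_2\ge2$. Let all blocks have size $k=k(B)$, with $B\to\infty$. The following statements are equivalent.*

*(i) gSAVG is perfect for every sequence of populations that have independent blocks and satisfy (A1) and (B3).*

*(ii) $\sqrt B\,L_\gamma(k,A)\to\infty$ for every $A\ge1$.*

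*If (ii) fails, then for some such populations the misclassification probability tends to $1/2$ along a subsequence.*

Roy et al. (2020) worked with the first three functions in Table 1.

**Corollary 2.6.** *For each function in Table 1, statement (i) holds if and only if the condition in the third column holds. For dependent blocks with largest size $K$, (B2) holds if $v\to0$ and the condition in the fourth column holds.*

Table 1: Admissible block sizes.

| $\gamma(t)$ | $\nu$ | Independent blocks (necessary and sufficient) | Dependent blocks (sufficient) |
|---|---|---|---|
| $\gamma_1=1-e^{-t}$ | unit mass at $1$ | $k=o(\sqrt{\log D})$ | $K=o(\sqrt{\log(1/v)})$ |
| $\gamma_2=\sqrt t/2$ | $s^{-3/2}ds/(4\sqrt\pi)$ | $k=o(\log D)$ | $K=o(\log(1/v))$ |
| $\gamma_3=\log(1+t)$ | $s^{-1}e^{-s}ds$ | $k=o(\log D)$ | $K=o(\log(1/v))$ |
| $\gamma_4=t/(1+t)$ | $e^{-s}ds$ | $k=o(\log D)$ | $K=o(\log(1/v))$ |

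Roy et al. (2020) recommended a bounded $\gamma$ for robustness. Their bounded choice $\gamma_1$ admits much smaller blocks than their other two choices. The function $\gamma_4$ is also bounded, and does not have this drawback.

## 3 OPTIMALITY AMONG ALL CLASSIFIERS

We now ask whether another classifier could use larger blocks or a smaller separation. For $0<\delta\le1$, let $\mathcal F(k,B,\delta)$ consist of the pairs $(F_1,F_2)$ on $[-1,1]^{kB}$ that have $B$ independent blocks of size $k$ and satisfy $\Delta_2\ge\delta$. Let $\mathcal R(k,B,\delta)$ be the infimum, over all classifiers, of the supremum of the misclassification probability on this class. It is at most $1/2$ and is non-increasing in $\delta$. For $M\ge3$, put
$$r_k(M)=\begin{cases}M^{-1/2},&k=1,\\(\log M/M)^{1/2},&k=2,\\M^{-1/k},&k\ge3.\end{cases}$$

**Theorem 3.1.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ such that, for all $k$, all $n_1,n_2$, all $B\ge9$ and all integers $M\ge n\sqrt B$,*
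$$\mathcal R\big(k,B,c_0r_k(M)\big)\ge\frac12-\frac{n\sqrt B}{M}-\frac{C_0}B.$$

The proof hides many light atoms behind a few heavy atoms common to both populations. This idea comes from lower bounds for testing closeness of distributions (Batu et al., 2013). Do Ba et al. (2011) transferred such bounds to the Wasserstein distance, and Gerber and Polyanskiy (2024) studied classification of an i.i.d. test sample. In those problems one pair of distributions is sampled many times. Here, each of $B$ different pairs is sampled only $n$ times.

For the upper bound, put $u_0=2eB^{-1/k}/k$ and
$$\gamma_*(t)=\frac1\kappa\int_{u_0}^\infty(1-e^{-t/(4u)})(4\pi u)^{-k/2}e^{-u}\,du,\qquad\kappa=\int_{u_0}^\infty(4\pi u)^{-k/2}e^{-u}\,du.$$
This function belongs to $\Gamma$, takes values in $[0,1]$, and depends only on $k$ and $B$. It is modelled on the heat kernel smoothing inequality of Bobkov and Ledoux (2021).

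**Theorem 3.2.** *Suppose that each population has $B\ge9$ pairwise independent blocks of size $k$, and that $\Delta_2\ge10\,r_k(\sqrt B)$. Then each class-wise error probability of gSAVG based on $\gamma_*$ is at most*
$$C\left\{\frac{r_k(\sqrt B)}{k\,\Delta_2}\right\}^2,$$
*where $C$ is an absolute constant. No condition on moments or supports is needed.*

The constants in these two theorems do not depend on $k$. So the bounds match for bounded and for growing blocks.

**Corollary 3.3.** *Let $B\to\infty$, let $k=k(B)$ be arbitrary, and put $D=kB$.*

*(a) Let $n$ be fixed and $\delta=\delta(B)$. Then $\mathcal R\to0$ if $\delta/r_k(\sqrt B)\to\infty$, and $\mathcal R\to1/2$ if $\delta/r_k(\sqrt B)\to0$.*

*(b) Let $n$ and $\delta\in(0,c_0/2)$ be fixed. Then*
$$\mathcal R\to0\ \text{ if }\ k\le\frac{\log B}{2\log(10/\delta)},\qquad\mathcal R\to\frac12\ \text{ if }\ k\ge\frac{\log B}{2\log\{c_0/(2\delta)\}}.$$
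*If $10$ is replaced by a suitable absolute constant, the first limit is attained by gSAVG based on $\gamma_2$.*

*(c) Let $n\le D^q$ for a fixed $q>0$. Then $\mathcal R\to0$ for every fixed $\delta\in(0,1]$ if and only if $k=o(\log D)$.*

Thus, for fixed $n$, the minimax separation rate is $B^{-1/4}$ for single variables, $B^{-1/4}\sqrt{\log B}$ for pairs, and $B^{-1/(2k)}$ for $k\ge3$. At a small fixed separation $\delta$, the critical block size is $\log B/\{2\log(1/\delta)+O(1)\}$.

## 4 CONCLUDING REMARKS

We have shown that gSAVG remains perfect when the blocks grow and the average energy distance vanishes, provided that the blocks stay separated in a Wasserstein sense and do not grow too fast. The admissible growth is determined by $L_\gamma$. With $\gamma_2$, $\gamma_3$ or $\gamma_4$, the order $o(\log D)$ is the best that any classifier can achieve.

As in the theorem of Roy et al. (2020), the partition is taken as given. The examples behind Theorem 2.5 have unbounded support, so the threshold for $\gamma_1$ may be larger for bounded data. The separation rate in Corollary 3.3(a) is for fixed $n$, and we have not determined its exact dependence on a growing $n$.

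## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4, 259–264.

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, 66, 983–1010.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 625–635.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Bobkov, S. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31. Section numbers refer to arXiv:1909.06193.

Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers*. Springer.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96, 469–478.

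Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 48. arXiv:0904.0292.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70.

Ghosh, A., Ghoshal, D., Banerjee, B. and Ghosh, A. K. (2024). On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145.

Ghosh, A., Saha, A. and Sarkar, S. (2026). A scalable version of MADD for big-data classification. arXiv:2607.08334.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41, 3284–3305.

Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25.

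Ray Choudhury, J., Saha, A., Roy, S. and Dutta, S. (2023). Robust classification of high-dimensional data using data-adaptive energy distance. arXiv:2306.13985.

Roy, S., Sarkar, S. and Dutta, S. (2020). On a generalization of the average distance classifier. arXiv:2001.02430.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022a). On generalizations of some distance based classifiers for HDLSS data. *Journal of Machine Learning Research*, 23(14), 1–41.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022b). On exact feature screening in ultrahigh-dimensional binary classification. arXiv:2205.03831.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd edition. De Gruyter.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 811–841.

Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24. arXiv:2112.00423.

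## SUPPLEMENTARY MATERIAL: PROOFS

### Preliminaries

We write $\sigma=P-Q$ and $\hat\sigma(\omega)=\int e^{i\omega^\top x}d\sigma(x)$. The volume $V_k$ of the unit ball in $\mathbb R^k$ satisfies $V_k\le(2\pi e/k)^{k/2}$.

The function $e^{-s\|x\|^2}$ is the characteristic function of $N(0,2sI_k)$. So the representation of $\gamma$ and Tonelli's theorem give
$$\mathcal E_\gamma(P,Q)=2\alpha\Big\|\int x\,d\sigma\Big\|^2+\int|\hat\sigma(\omega)|^2w(\|\omega\|)\,d\omega,\qquad w(\Omega)=\int(4\pi s)^{-k/2}e^{-\Omega^2/(4s)}\nu(ds).\tag{2}$$
The first term is omitted if $\alpha=0$. The function $w$ is positive, finite and decreasing on $(0,\infty)$.

Fix a real random variable $\zeta$ with variance one and an even Schwartz density whose Fourier transform vanishes outside $(-a,a)$, for an absolute constant $a\ge1$. To obtain such a density, square the Fourier transform of a non-zero, real, even, smooth function of compact support, then normalize and rescale.

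Let $g_\theta$ be the density of $\theta k^{-1/2}(\zeta_1,\dots,\zeta_k)$, where the $\zeta_i$ are independent copies of $\zeta$. Then
$$\int\|x\|^2g_\theta=\theta^2,\qquad\int\|x\|^6g_\theta\le\theta^6E\zeta^6,\qquad\hat g_\theta(\omega)=0\ \text{ for }\|\omega\|\ge ak/\theta.\tag{3}$$
The last property holds because such an $\omega$ has a coordinate of modulus at least $a\sqrt k/\theta$. By the first property, convolution with $g_\theta$ changes a 1-Lipschitz function by at most $\theta$ at each point.

### Proof of Lemma 2.1

(a) For $\gamma\in\Gamma$ there is a continuous map $\phi_b$ from $\mathbb R^{D_b}$ into a real Hilbert space such that $\|\phi_b(x)-\phi_b(y)\|^2=\gamma(\|x-y\|^2)$ (Schoenberg, 1938). Put $\Phi(\mathbf U)=B^{-1/2}(\phi_b(\mathbf U^b))_{b\le B}$, so that $h(\mathbf U,\mathbf V)=\|\Phi(\mathbf U)-\Phi(\mathbf V)\|^2$.

By (B1) and Fubini's theorem, $\Phi(\mathbf U)$ is square integrable under $F_j$. Let $m_j$ and $S_j$ be its mean and covariance operator, and put $m=m_2-m_1$. Expanding the squares gives
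$$\psi=2\|m\|^2,\qquad\bar h_j=-2\langle\Phi(\mathbf U)-m_j,\Phi(\mathbf V)-m_j\rangle,\qquad v=4\max_j\mathrm{tr}\,S_j^2.$$

Let $\mathbf Z\sim F_1$. Put $z=\Phi(\mathbf Z)-m_1$, $x_i=\Phi(\mathbf X_i)-m_1$ and $y_i=\Phi(\mathbf Y_i)-m_2$, with sample means $\bar x$ and $\bar y$. Then
$$T=\|m\|^2-2\langle m,z\rangle+2\langle m,\bar y\rangle+2\langle z,\bar x\rangle-2\langle z,\bar y\rangle+\frac{\sum_{i\ne l}\langle y_i,y_l\rangle}{n_2(n_2-1)}-\frac{\sum_{i\ne l}\langle x_i,x_l\rangle}{n_1(n_1-1)}.$$
The six random terms are centered, square integrable and uncorrelated. Hence
$$\mathrm{Var}\,T=4\langle m,S_1m\rangle+\frac{4\langle m,S_2m\rangle}{n_2}+\frac{4\,\mathrm{tr}\,S_1^2}{n_1}+\frac{4\,\mathrm{tr}\,S_1S_2}{n_2}+\sum_{j=1}^2\frac{2\,\mathrm{tr}\,S_j^2}{n_j(n_j-1)}.\tag{4}$$
The operator norm and the Hilbert–Schmidt norm of each $S_j$ are at most $\sqrt v/2$. With $p=\sqrt v/\psi$, Chebyshev's inequality therefore gives $\Pr(T\le0)\le6p+6p^2$. This is at most $7p$ if $p\le1/7$, and otherwise the claim is trivial. The case $\mathbf Z\sim F_2$ is symmetric.

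(b) Fix $j=j'$. Let $\bar H_b$ be the doubly centered version of $H_b$, so that $\bar h_j=B^{-1}\sum_b\bar H_b$. Then $E\bar H_b\bar H_{b'}$ is four times the squared Hilbert–Schmidt norm of the cross-covariance of $\phi_b(\mathbf U^b)$ and $\phi_{b'}(\mathbf U^{b'})$. In particular, it is non-negative.

Let $s_b^2=\mathrm{Var}\,H_b\le C_1$. Blocks with $s_b=0$ have $\bar H_b=0$ and can be omitted. Double centering is an orthogonal projection in $L^2$ that annihilates constants. Therefore
$$B+2\sum_{b<b'}\mathrm{Corr}(H_b,H_{b'})\ge\mathrm{Var}\sum_b\frac{H_b}{s_b}\ge\sum_{b,b'}\frac{E\bar H_b\bar H_{b'}}{s_bs_{b'}}\ge\frac{B^2E\bar h_j^2}{C_1}.\qquad\square$$

### Proof of Lemma 2.2

Put $G(t)=\gamma(t^2)$ and $\rho=\|\mathbf U^b-\mathbf V^b\|$, and fix $\varepsilon>0$. There is $R\ge1$ such that $E\{G(\rho)-G(\rho\wedge R)\}\le\varepsilon$ for all $D,b,j,j'$. For bounded $G$ this is clear. For unbounded $G$, the expectation is at most $C_1/G(R)$.

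Choose an $\ell$-Lipschitz function $G_0$ on $[0,R]$, with $\ell>0$, such that $|G-G_0|\le\varepsilon$ there. Replacing $G(\rho)$ by $G_0(\rho\wedge R)$ changes each expectation in the energy distance by at most $2\varepsilon$. Since $\sigma=F_1^b-F_2^b$ has total mass zero,
$$\mathcal E_\gamma(F_1^b,F_2^b)\le8\varepsilon+\iint\{G_0(R)-G_0(\|x-y\|\wedge R)\}\,d\sigma(x)\,d\sigma(y).$$
For fixed $y$, the integrand is $\ell$-Lipschitz in $x$ and vanishes outside a ball of radius $R$. As $|\sigma|$ has mass at most $2$, the double integral is at most $2\ell\beta_R(F_1^b,F_2^b)$. Thus $\psi\le8\varepsilon+2\ell\Delta_R$. It remains to take $8\varepsilon<\liminf\psi$. $\square$

### Proof of Lemma 2.3

(a) Let $f$ be as in the definition of $\beta_R$, so that $\|f\|_2^2\le R^{k+2}V_k$. With $\theta=\delta/4$,
$$\int f\,d\sigma\le2\theta+\int(f*g_\theta)\,d\sigma\le\delta/2+\|f\|_2\,\|g_\theta*\sigma\|_2.$$
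By Plancherel's theorem, (3) and (2),
$$\|g_\theta*\sigma\|_2^2\le(2\pi)^{-k}\int_{\|\omega\|\le4ak/\delta}|\hat\sigma|^2\le\frac{\mathcal E_\gamma(P,Q)}{(2\pi)^k\,w(4ak/\delta)}.$$
Taking the supremum over $f$ and using the bound on $V_k$, we get
$$\mathcal E_\gamma(P,Q)\ge\Big(\frac\delta{2R}\Big)^2(\sqrt{2e}\,R)^{-k}\int(k/s)^{k/2}\exp\Big(-\frac{4a^2k^2}{\delta^2s}\Big)\nu(ds).\tag{5}$$
The claim follows with $A=\max\{4a^2/\delta^2,\ 4\sqrt{2e}\,R^3/\delta^2\}$.

(b) Put
$$\eta=\frac1{e(2\sqrt A+a)}<1,\qquad\lambda=\frac k{e\eta}=(2\sqrt A+a)k,\qquad\theta=5a(1+18ea)A>1.$$

*Step 1: the lattice.* By the Minkowski–Hlawka theorem (Cassels, 1959, Chapter VI), some lattice $\Lambda_0\subset\mathbb R^k$ of covolume one has no non-zero point in the open centered ball of volume one. For $k=1$, take $\mathbb Z$. The radius $\rho=V_k^{-1/k}$ of that ball satisfies $\rho^2\ge k/(2\pi e)$.

Let $\Lambda$ be the dual of $\Lambda_0$, multiplied by $\eta/\rho$. Its covolume is $\eta^kV_k$. The reciprocal lattice
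$$\Lambda^\circ=\{\xi:\xi^\top x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}=(2\pi\rho/\eta)\Lambda_0$$
has no non-zero vector shorter than $2\pi\rho^2/\eta\ge\lambda$.

Balls of radius less than $\eta$ centered at the points of $\Lambda$ have too little volume to cover $\mathbb R^k$. The periodic function $\mathrm{dist}(\cdot,\Lambda)$ attains its maximum, so there is $t$ with $\mathrm{dist}(t,\Lambda)\ge\eta$.

*Step 2: the distributions.* Let $P_0$ put mass $\eta^kV_kg_\theta(x)$ at each $x\in\Lambda$. Define $Q_0$ in the same way on $\Lambda+t$. Poisson summation gives
$$\hat P_0(\omega)=\sum_{\xi\in\Lambda^\circ}\hat g_\theta(\omega+\xi),\qquad\hat Q_0(\omega)=\sum_{\xi\in\Lambda^\circ}e^{-i\xi^\top t}\hat g_\theta(\omega+\xi).\tag{6}$$
If $\|\omega\|\le2\sqrt A\,k$ and $\xi\ne0$, then $\|\omega+\xi\|\ge ak$, and the corresponding terms vanish by (3). Hence $\hat P_0=\hat Q_0=\hat g_\theta$ on this ball. So $P_0$ and $Q_0$ are probability measures with the same moments as $g_\theta$.

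Define $P=P_0*g_{\eta/8}$ and $Q=Q_0*g_{\eta/8}$. Both have mean zero and sixth moment at most $(\theta+1)^6E\zeta^6$.

*Step 3: the separation.* Take $R=2\theta+1$ and $f(x)=\min\{\mathrm{dist}(x,\Lambda),(R-\|x\|)_+\}$. Then $\int f\,dP_0=0$, while Markov's inequality gives
$$\int f\,dQ_0\ge\eta\,Q_0(\|x\|\le2\theta)\ge3\eta/4.$$
The convolution changes each integral by at most $\eta/8$. Using $-f$, we obtain $\beta_R(P,Q)\ge\eta/2$.

*Step 4: the energy distance.* Suppose that $\hat\sigma(\omega)\ne0$. By (3) and (6), $\|\omega\|<8ak/\eta$, and $\|\omega+\xi\|<ak/\theta$ for some $\xi\in\Lambda^\circ$. Such a $\xi$ has norm at most $9ak/\eta=9ea\lambda$.

The open balls of radius $\lambda/2$ around the points of $\Lambda^\circ$ are disjoint. Comparing volumes, there are at most $(1+18ea)^k$ such $\xi$. Since $|\hat\sigma|\le2$,
$$\int|\hat\sigma|^2\le4(1+18ea)^kV_k(ak/\theta)^k.$$
The means of $P$ and $Q$ agree, and $\hat\sigma=0$ for $\|\omega\|\le2\sqrt A\,k$. So (2) gives
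$$\mathcal E_\gamma(P,Q)\le w(2\sqrt A\,k)\int|\hat\sigma|^2\le4\Big\{\frac{a(1+18ea)\sqrt{e/2}}\theta\Big\}^k\int(k/s)^{k/2}e^{-Ak^2/s}\nu(ds).$$
Since $4\sqrt{e/2}<5$, the right side is at most $L_\gamma(k,A)$. $\square$

### Proof of Theorem 2.4

By (B3), there is $\delta\in(0,1]$ such that $\Delta_R\ge2\delta$ for large $D$. Since $\beta_R\le2R$, at least a fraction $\delta/(2R)$ of the blocks satisfy $\beta_R(F_1^b,F_2^b)\ge\delta$. Energy distances are non-negative, so Lemma 2.3(a) gives
$$\psi\ge\frac\delta{2R}\min_bL_\gamma(D_b,A),\qquad A=A(\delta,R).$$
By Lemma 2.1(a), each error probability is at most $14R\sqrt v/\{\delta\min_bL_\gamma(D_b,A)\}$. This does not depend on $n_1,n_2$, and tends to zero by (B2). $\square$

### Proof of Theorem 2.5

Statement (ii) implies (i) by Lemma 2.1(b) and Theorem 2.4.

Suppose that (ii) fails. Then $\sqrt B\,L_\gamma(k,A)$ is bounded along a subsequence, for some $A$. Since $L_\gamma$ is positive, $k\to\infty$ along this subsequence. As $L_\gamma(k,2A)\le2^{-k}L_\gamma(k,A)$, it follows that $\sqrt B\,L_\gamma(k,2A)\to0$ along it.

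Take $P,Q$ from Lemma 2.3(b), with $2A$ in place of $A$. Let $J$ be the uniform distribution on the origin and one unit vector. Use independent blocks with
$$F_1^b=(P+J)/2,\qquad F_2^b=(Q+J)/2.$$
Then (B3) holds, because $\beta_R(F_1^b,F_2^b)=\beta_R(P,Q)/2$. By concavity, $\gamma(t)\le\gamma(1)(1+t)$. So $EH_b^3$ is bounded uniformly in $k$, and (A1) holds.

Under either class, $T$ is the average of $B$ i.i.d. variables $T^{(b)}$, where $T^{(b)}$ is the statistic computed from block $b$ alone. Their third absolute moments are uniformly bounded, and along the subsequence
$$|ET^{(b)}|=\mathcal E_\gamma(P,Q)/8=o(B^{-1/2}).$$
The covariance operator of $\phi_b$ under $F_j^b$ dominates one half of its covariance operator under $J$. It therefore has an eigenvalue of at least $\gamma(1)/8$. Formula (4), applied to one block, gives $\mathrm{Var}\,T^{(b)}\ge\gamma(1)^2/(16n)>0$.

By the Berry–Esseen theorem, $\Pr(T>0)\to1/2$ along the subsequence, under both classes. $\square$

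### Proof of Corollary 2.6

For $\gamma_1$ we have $L_\gamma(k,A)=A^{-k}k^{k/2}e^{-Ak^2}$, which lies between $e^{-2Ak^2}$ and $e^{-Ak^2/2}$. So (ii) is equivalent to $k^2=o(\log B)$.

For the other three functions, $\nu([k,2k])\ge e^{-Ck}$ for all $k\ge1$ and some constant $C$. Restricting the integral to $[k,2k]$ gives $L_\gamma(k,A)\ge(\sqrt2Ae^{A+C})^{-k}$. Together with (1), this shows that (ii) is equivalent to $k=o(\log B)$.

Since $D=kB$, we may replace $\log B$ by $\log D$ in both conditions. The same lower bounds on $L_\gamma$ give the fourth column. $\square$

### Proof of Theorem 3.1

Let $\mu$ be the uniform distribution on the cube $k^{-1/2}[-1,1]^k$. Put $N_0=2n$ and $N_1=N_2=M$, and note that $M\ge2n$. Independently for each block, let $\mu_0,\mu_1,\mu_2$ be the empirical measures of independent samples from $\mu$ of sizes $N_0,N_1,N_2$. Set
$$F_j^b=(\mu_0+\mu_j)/2,\qquad j=1,2.$$
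Taking the blocks to be independent defines a prior distribution on $(F_1,F_2)$.

*Step 1: the populations are separated with high probability.* There is an absolute constant $c\in(0,1]$ such that
$$EW_1(\mu_1,\mu_2)\ge c\,r_k(M).\tag{7}$$
For $k=1$ this is classical. For $k=2$ it is the lower bound in the optimal matching theorem of Ajtai et al. (1984). Both are proved in Section 7 of Bobkov and Ledoux (2021).

For $k\ge3$, put $t=M^{-1/k}/\sqrt{2\pi e}$. A ball of radius $t$ has $\mu$-measure at most $V_k(t\sqrt k/2)^k\le2^{-k}/M$. So each atom of $\mu_1$ is farther than $t$ from all atoms of $\mu_2$ with probability at least $7/8$. This gives (7).

Moving one of the $2M$ atoms changes $W_1(\mu_1,\mu_2)$ by at most $2/M$. By the Efron–Stein inequality, its variance is at most $4/M\le4r_k(M)^2$. Also, $\beta_2(F_1^b,F_2^b)=W_1(\mu_1,\mu_2)/2$. Chebyshev's inequality for the average over the blocks gives
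$$\Pr\{\Delta_2<c\,r_k(M)/4\}\le16/(c^2B).\tag{8}$$

*Step 2: the posterior in one block.* Let $x_1,\dots,x_m$ be the distinct training values in the block, with multiplicities $t_1,\dots,t_m$. Almost surely all atoms are distinct, so $x_i$ is an atom of exactly one measure $\mu_{\tau_i}$. For $j=1,2$, the type $\tau_i=j$ is feasible only if $x_i$ occurs in sample $j$ alone. Thus at most one non-zero type is feasible for each $i$.

The joint probability of the observed pattern of ties and a feasible vector of types $\tau$ is
$$\prod_{j=0}^2N_j(N_j-1)\cdots(N_j-m_j+1)\,(2N_j)^{-\sum_{i:\tau_i=j}t_i},\tag{9}$$
where $m_j$ is the number of values of type $j$. The positions of the atoms are i.i.d. from $\mu$, independently of which atoms were selected. So the posterior probability of $\tau$ is proportional to (9).

Changing $\tau_i$ from $j\ne0$ to $0$ multiplies (9) by
$$\frac{2n-m_0}{M-m_j+1}\Big(\frac M{2n}\Big)^{t_i}\ge\frac nM\cdot\frac M{2n}=\frac12.$$
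For fixed $i$, this change is injective and preserves feasibility. Hence $\Pr(\tau_i=0\mid\text{data})\ge1/3$.

*Step 3: the law of the test observation.* Suppose that $\mathbf Z\sim F_j$. Given the training data, $\mathbf Z^b$ equals $x_i$ with probability
$$p_{ji}=\frac{\Pr(\tau_i=0\mid\text{data})}{4n}+\frac{\Pr(\tau_i=j\mid\text{data})}{2M}.$$
With the remaining probability $p_{j0}$, it is an unobserved atom and has law $\mu$. For $1\le i\le m$,
$$\frac1{12n}\le p_{ji}\le\frac1{4n},\qquad|p_{1i}-p_{2i}|\le\frac1{2M}.$$
Since $m\le n$, we also have $p_{j0}\ge3/4$ and $|p_{10}-p_{20}|\le n/(2M)$. The Kullback–Leibler divergence between the two conditional laws is at most their $\chi^2$ divergence, which is
$$\sum_{i=0}^m\frac{(p_{1i}-p_{2i})^2}{p_{2i}}\le\frac{3n^2}{M^2}+\frac{n^2}{3M^2}\le\frac{4n^2}{M^2}.$$

*Step 4: conclusion.* After averaging over the prior, the blocks of the data are still independent. The law of the training sample does not depend on the class of $\mathbf Z$. So the Kullback–Leibler divergence between the two joint laws of the training sample and $\mathbf Z$ is at most $4Bn^2/M^2$.

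By Pinsker's inequality, their total variation distance is at most $\sqrt{2B}\,n/M$. Thus the prior average of the misclassification probability of any classifier is at least $1/2-n\sqrt B/M$. Removing the event in (8) proves the theorem, with $c_0=c/4$ and $C_0=16/c^2$. $\square$

### Proof of Theorem 3.2

Write $M=\sqrt B\ge3$ and $r=r_k(M)$, so that $u_0=2eM^{-2/k}/k\le2e$. The letter $C$ denotes absolute constants. Substituting $s=1/(4u)$ in (2) gives
$$\mathcal E_{\gamma_*}(P,Q)=\frac{e^{-u_0}}{\kappa(2\pi)^k}\int|\hat\sigma(\omega)|^2\frac{e^{-u_0\|\omega\|^2}}{1+\|\omega\|^2}\,d\omega.$$
Let $f$ be as in the definition of $\beta_2$. Then
$$(2\pi)^{-k}\int(1+\|\omega\|^2)|\hat f|^2=\int(f^2+\|\nabla f\|^2)\le5\cdot2^kV_k.$$
Convolution with $N(0,u_0I_k)$ changes $f$ by at most $\sqrt{ku_0}=\sqrt{2e}\,M^{-1/k}\le5r/2$. Fourier inversion and the Cauchy–Schwarz inequality now give
$$\int f\,d\sigma\le5r+(2\pi)^{-k}\int|\hat f|\,|\hat\sigma|\,e^{-u_0\|\omega\|^2/2}\le5r+\{5e^{u_0}2^kV_k\,\kappa\,\mathcal E_{\gamma_*}(P,Q)\}^{1/2}.\tag{10}$$

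We check that $2^kV_k\kappa\le CMr^2/k^2$ in each case.

- For $k=1$, we have $\kappa\le1/2$ and $Mr^2=1$.
- For $k=2$, we have $u_0=e/M<1$. So $4\pi\kappa\le\log(1/u_0)+1=\log M=Mr^2$.
- For $k\ge3$, we have $\kappa\le(4\pi u_0)^{-k/2}\,2u_0/(k-2)$. Here $2^kV_k(4\pi u_0)^{-k/2}\le M$ and $2u_0/(k-2)\le12er^2/k^2$.

Take the supremum over $f$ in (10), average over the blocks, and apply Jensen's inequality. This gives
$$\Delta_2\le5r+C(r/k)\sqrt{M\psi}.$$
Since $\Delta_2\ge10r$, it follows that $M\psi\ge\{k\Delta_2/(2Cr)\}^2$.

As $0\le\gamma_*\le1$, Lemma 2.1(b) gives $\sqrt v\le1/M$. Lemma 2.1(a) then bounds each error probability by $7/(M\psi)$, which proves the theorem. $\square$

### Proof of Corollary 3.3

(a) The first claim follows from Theorem 3.2. For the second, note that $r_k(xM)\ge x^{-1/2}r_k(M)$ for all $k$ and all $x\ge1$. If $\delta/r_k(\sqrt B)\to0$, we can therefore choose integers $M$ with $M/\sqrt B\to\infty$ so slowly that $c_0r_k(M)\ge\delta$ eventually. Theorem 3.1 gives $\mathcal R\to1/2$.

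(b) Under the first condition, $10r_k(\sqrt B)\le\delta$ for large $B$. Moreover, $\sup_kr_k(\sqrt B)/k\to0$, because $r_k\le1$ and $r_k(\sqrt B)\to0$ for each fixed $k$. So Theorem 3.2 gives $\mathcal R\to0$.

Under the second condition, $k\to\infty$ and $B^{-1/(2k)}\ge2\delta/c_0$. Take $M=\lceil kn\sqrt B\rceil$. Then $c_0r_k(M)\ge2\delta(2kn)^{-1/k}\ge\delta$ for large $B$. Theorem 3.1 gives $\mathcal R\ge1/2-1/k-C_0/B$.

Now consider $\gamma_2$ and a pair in $\mathcal F(k,B,\delta)$. At least a fraction $\delta/8$ of the blocks have $\beta_2\ge\delta/2$. Apply (5) to them with $R=2$ and $\delta/2$ in place of $\delta$, and restrict the integral to $[4k/\delta^2,8k/\delta^2]$. On this interval the integrand is at least $(\delta e^{-4a^2}/\sqrt8)^k$. The $\nu$-measure of the interval is an absolute constant times $\delta/\sqrt k$.

Hence $\psi\ge(c_1\delta)^{k+4}$ for an absolute constant $c_1\in(0,1)$. Since $H_b\le1$, Lemma 2.1 bounds the error by $7B^{-1/2}(c_1\delta)^{-k-4}$. This tends to zero when $k\le\log B/[2\log\{2/(c_1\delta)\}]$.

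(c) If $k=o(\log D)$, then $k=o(\log B)$ and $r_k(\sqrt B)\to0$. Theorem 3.2 holds for all sample sizes, so $\mathcal R\to0$.

Otherwise, $k\ge\varepsilon\log D$ along a subsequence, for some $\varepsilon>0$. Take $M=\lceil kn\sqrt B\rceil\le2D^{q+1}$. Along the subsequence, $k\to\infty$ and eventually $r_k(M)\ge e^{-(q+1)/\varepsilon}/2$. By Theorem 3.1, $\mathcal R\to1/2$ along it for the fixed value $\delta=c_0e^{-(q+1)/\varepsilon}/2$. $\square$
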